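# The Price of Entanglement: Sharp Limits for Additive Decoders with Nearly Independent Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently nonlinear additive decoders are identifiable when reconstruction is exact and the learned decoder is a diffeomorphism with the correct block sizes. We replace these conditions on the learner by two numbers: the reconstruction error $\delta$, and the factor $K$ by which the joint law of the learned slots may exceed a product law.

Suppose that the latents have a bounded density on a small region where the true decoder is sufficiently nonlinear. Fix the number of slots and an $m$-dimensional object, and let $K$ be at most about $\delta^{-m/5}$. We prove that on most samples a single slot locates the object to within $O(\delta K^{2/m})$, and to within $\delta$ if it may make $O(K\log K)$ guesses. For quadratic decoders, the first bound is optimal up to constants for every $m$. So is the second for $m=1$, where a Besicovitch construction forces the logarithm. For a scalar object with its own pixels, the worst-case precision of $\lambda\le K$ guesses is $\delta K^2/\lambda^2$, up to a factor $\log K$.

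**Keywords:** Additive Decoders, Latent Identification, Independence Constraints, Lower Bounds

## 1 Introduction

Mahajan [2024] develops two routes to disentanglement. One constrains the learned representation to have independent components (Chapter 2; Ahuja et al. [2022]). The other constrains the decoder to be a sum of slot-specific decoders (Chapter 3; Lachapelle et al. [2023]). The proposal then turns to additive models of discrete factors, but takes these factors to be observed. The guarantee for additive decoders does not cover learned discrete factors, because of two requirements.

- **Exact reconstruction.** Finite codebooks cannot reconstruct continuous data exactly.
- **A regular learner.** The learned decoder must be a $C^2$-diffeomorphism whose blocks have the true dimensions.

We ask how far both requirements can be relaxed if the slots are *approximately* independent. The resulting question is quantitative: how much dependence does a learner need in order to split one object across several slots?

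**Contributions.** The table summarizes our answer for an $m$-dimensional object, omitting constants. The guarantees assume a bounded latent density, a local curvature condition implied by sufficient nonlinearity, and that $K^5\log^3(2K)\,\delta^m$ is small.

| Guesses per slot | Guaranteed precision | Optimality for quadratic decoders |
|---|---|---|
| $1$ | $\delta K^{2/m}$ | Tight for every $m$, even with any fixed number of guesses |
| $K\log(2K)$ | $\delta$ | Number of guesses tight for $m=1$, and up to the logarithm for every $m$ |
| $\lambda\le K$, for a scalar object with its own pixels | $\delta\log(2K)\,K^2/\lambda^2$ | Tight up to the logarithm |

The slots may be discrete or of any dimension, the encoder may be random, and the learned decoders need only be measurable. As a corollary, additive codebooks of nearly minimal size are disentangled up to a sample-dependent permutation.

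## 2 Background & Literature Review

**Identifiability from decoder structure.** Theorem 3.4.4 of Mahajan [2024], from Lachapelle et al. [2023], gives local disentanglement for sufficiently nonlinear additive decoders. Brady et al. [2025] and Matthes et al. [2025] allow more general interactions between slots. These results concern smooth learners that fit the data exactly.

**Approximate identifiability.** Buchholz and Schölkopf [2024] and Nelson et al. [2026] bound the identification error when the decoder is close to a local isometry. Kim and Mnih [2018] penalize dependence between latents, and Engelcke et al. [2020] show empirically that slot capacity governs scene decomposition. To our knowledge, no earlier work gives matching upper and lower bounds on the disentanglement of additive decoders in terms of slot dependence.

**Incidence geometry.** Our tools are adapted from this area.

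- Counting four-cycles to bound curved subsets of a sumset is classical; see Erdős and Newman [1977] and, for convex sets, Eisenbrand et al. [2008].
- Lemma A.2 follows the pair counting of Córdoba [1977]. Lemma A.3 is a version of the two-point argument for Furstenberg sets [Wolff, 1999].
- Theorem 4.4 uses a weighted form of the crossing argument of Székely [1997], which Gan and Wu [2022] applied to well-spaced points on tubes.
- Our three codes adapt bipartite lookup tables [Das Sarma and Matula, 1995], the Besicovitch set of Keich [1999], and the arithmetic Furstenberg example of Wolff [1999].

Theorem 4.1 needs more than these two-party arguments supply, since it allows many slots and objects that share pixels.

## 3 Problem Setup

We write $|\cdot|$ for the maximum norm on latents and $\|\cdot\|$ for the Euclidean norm on observations.

**Assumption 3.1 (Data generation process).** The latent $Z$ has density at most $p_{\max}$ and compact support $\mathcal Z\subseteq[0,1]^{d_z}$. For a partition $\mathcal B$ of $[d_z]$ into blocks, one per object,
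$$X=g(Z)=\sum_{B\in\mathcal B}g^{(B)}(Z_B)\in\mathbb R^{d_x},$$
where each $g^{(B)}$ is $C^2$ on a neighborhood of its unit cube.

**Assumption 3.2 (Curvature).** There is $\kappa\in(0,1]$ such that for all $z,z',\tilde z,\tilde z'\in\mathcal Z$ and $B\in\mathcal B$,
$$\|g(z)-g(z')-g(\tilde z)+g(\tilde z')\|\ge\kappa\,|z'_B-z_B|\,|\tilde z_B-z_B|,\qquad \|g(z)-g(z')\|\ge\kappa|z-z'|.$$

Following Assumption 3.4.5 of Mahajan [2024], call $g$ *sufficiently nonlinear* at $z$ if the vectors $D_ig^{(B)}(z_B)$ and $D^2_{i,i'}g^{(B)}(z_B)$, over all $B$ and all $i'\le i$ in $B$, are linearly independent. The simplest example is the **quadratic decoder**, where $g^{(B)}(z_B)=(z_B,z_Bz_B^\top)$ and different blocks occupy different coordinates.

**Lemma 3.3.** *If $g$ is sufficiently nonlinear at $z^0$, then Assumption 3.2 holds on a small cube around $z^0$. For the quadratic decoder it holds on all of $[0,1]^{d_z}$.*

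A compact support on which $g$ is sufficiently nonlinear is covered by finitely many such cubes. Our results then apply after conditioning on a cube, with different constants.

**Definition 3.4 ($(\delta,K)$-autoencoder).** Let $\delta\in(0,1]$ and $K\ge1$. Slots $\hat Z=(\hat Z_1,\dots,\hat Z_k)$ take values in standard Borel spaces and are jointly distributed with $Z$. Together with measurable decoders $\hat g_j$, they form a $(\delta,K)$-autoencoder if
$$\Big\|X-\sum_j\hat g_j(\hat Z_j)\Big\|\le\delta\ \text{ a.s.},\qquad \mathbb P_{\hat Z}\le K\cdot Q_1\otimes\dots\otimes Q_k$$
for some probability measures $Q_j$.

Thus $K=1$ means independent slots, and $\log K$ is a worst-case version of total correlation.

**Remark.** It suffices that the error is at most $\delta$ on an event $G$ of probability at least $1/2$, with $\mathbb P(G,\hat Z\in\cdot)\le K\bigotimes_jQ_j$. Conditioning on $G$ at most doubles $K$ and $p_{\max}$, and adds $\mathbb P(G^c)$ to the failure probabilities below. By Markov's inequality, this covers small mean squared error.

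**Definition 3.5 (Recovery from one slot).** A block $B$ is **$(\lambda,\rho)$-recoverable with failure $\eta$** if there are measurable lists $L_j(\hat Z_j)$, each of at most $\lambda$ points, such that
$$\mathbb P\Big(\min_j\operatorname{dist}\big(Z_B,L_j(\hat Z_j)\big)\le\rho\Big)\ge1-\eta .$$

As in local disentanglement, the successful slot may depend on the sample. Curvature is essential here. If $g$ is linear and $Z$ is uniform, the odd and even binary digits of $Z$ form two independent slots that reconstruct $X$ exactly, and neither locates any object precisely.

## 4 Identifiability Analysis of Nearly Independent Slots

Fix a block $B$ with $m=|B|$, a number of slots $k$, and $\eta\in(0,1)$. The constants $C,c>0$ may depend on $g,\kappa,p_{\max},k,\eta$, but not on $\delta,K,\lambda$ or the learner. Most statements require
$$K^5\log^3(2K)\,\delta^m\le c.\tag{4.1}$$

### 4.1 Objects of any dimension

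**Theorem 4.1 (Recovery from one slot).** *Suppose that Assumptions 3.1 and 3.2 and condition (4.1) hold. In every $(\delta,K)$-autoencoder, with failure $\eta$, the block $B$ is*

1. *$(CK\log(2K),\ \delta)$-recoverable, and*
2. *$(1,\ C\delta K^{2/m})$-recoverable.*

*When $k=2$, part 1 does not need (4.1).*

**Proof sketch.** Split the slots into two groups and resample one group given the other. The shared group cancels from the difference of the two images, and by curvature this difference reveals the leading digits of $Z_B$. This is compatible with near independence only if one group almost determines $Z_B$. Intersecting suitable groups then isolates one slot. Appendices A.2 and A.3 contain the proof.

The theorem prevents an object from being split. A capacity bound also prevents two objects from sharing a slot.

**Corollary 4.2 (Learned discrete factors).** *Under Assumptions 3.1 and 3.2, let there be $k$ blocks of size $m$. Consider an additive autoencoder with error at most $\delta$ and $k$ slots, each taking at most $M\delta^{-m}$ values, where $M\ge1$ and $M^{5k}\log^3(2M)\delta^m\le c$. There are maps $\varphi_{B,j}$ such that, with probability at least $1-\eta$, some bijection $\pi$ from blocks to slots satisfies*
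$$|Z_B-\varphi_{B,\pi(B)}(\hat Z_{\pi(B)})|\le C\delta M^{2k/m}\quad\text{for all }B.$$

### 4.2 The full tradeoff for scalar objects

**Assumption 4.3 (Own pixels).** We have $m=1$, and there is a linear map $\Pi:\mathbb R^{d_x}\to\mathbb R^2$ with $\Pi g(z)=\gamma(z_B)$ on $\mathcal Z$. The curve $\gamma$ is $C^2$ on a compact interval containing the support of $Z_B$, and neither $\gamma_1'$ nor $(\gamma_2'/\gamma_1')'$ vanishes there.

This holds locally for a sufficiently nonlinear scalar object that affects different pixels from the other objects.

**Theorem 4.4 (Guesses versus precision).** *Suppose that Assumptions 3.1, 3.2 and 4.3 and condition (4.1) hold, with constants that may also depend on $\Pi$ and $\gamma$. In every $(\delta,K)$-autoencoder and for every integer $1\le\lambda\le K$, the block $B$ is*
$$\Big(\lambda,\ C\delta\log(2K)\,\frac{K^2}{\lambda^2}\Big)\text{-recoverable with failure }\eta .$$

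## 5 Limits of Identifiability

The next result shows that little room remains in these guarantees.

**Theorem 5.1 (Matching constructions).** *Let $Z$ be uniform on $[0,1]^{d_z}$. There is $c>0$, depending only on $g$, such that the following holds under (4.1). In each case below, some two-slot $(\delta,K)$-autoencoder makes $(\lambda,\rho)$-recovery of $B$ fail with probability at least $1/2$, whatever the lists.*

- *(a) $g$ is any decoder as in Assumption 3.1, and $\lambda(\rho/\delta)^m\le cK$.*
- *(b) $g$ is quadratic, $m=1$, and $\lambda\rho/\delta\le cK\log(2K)$.*
- *(c) $g$ is quadratic, $\lambda\le cK^{1/m}$ is a positive integer, and $\rho\le c\delta K^{2/m}/\lambda^2$.*

Part (a) shows that no decoder admits a smaller power of $K$ in Theorem 4.1(1). Part (b) shows that the logarithm is necessary there, and also in Theorem 4.4 when $\lambda$ is of order $K$. Part (c), whose encoder is randomized, matches Theorem 4.1(2) and both exponents in Theorem 4.4.

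## 6 Conclusion

Under our assumptions, approximate independence can replace the regularity of a learned additive decoder. To leading order, each bit of dependence hides at most one bit of an object from its slot. For quadratic decoders it can cost a single estimate two bits of precision, and for no decoder satisfying our assumptions can it cost more.

Several questions remain open. We do not claim that the range (4.1) is optimal, and our constants grow with the number of slots. The intermediate tradeoff is settled, up to a logarithm, only for scalar objects with their own pixels. Finally, our results concern the training distribution and make no claim about Cartesian-product extrapolation.

## Appendix A: Supplementary Material

### A.1 Proof of Lemma 3.3

Put $a=z'-z$, $b=\tilde z-z$ and $e=\tilde z'-z-a-b$. The alternating sum in Assumption 3.2 is
$$\Delta=\big[g(\tilde z')-g(z+a+b)\big]+\big[g(z+a+b)-g(z+a)-g(z+b)+g(z)\big].$$
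Write the brackets as integrals of first and second derivatives, block by block. This gives
$$\Delta=Dg(z^0)e+\sum_BD^2g^{(B)}(z_B^0)[a_B,b_B]+o(1)\Big(|e|+\sum_B|a_B||b_B|\Big),$$
where $o(1)$ tends to zero uniformly as the cube shrinks.

The main term is a combination of linearly independent vectors, with coefficients $e_i$, $a_ib_i$ and $a_ib_{i'}+a_{i'}b_i$. Since $\|a_Bb_B^\top+b_Ba_B^\top\|_F^2\ge2|a_B|^2|b_B|^2$, its norm is at least a constant times $|e|+\sum_B|a_B||b_B|$. On a small cube it absorbs the remainder. This proves the first inequality, and the case $a=b=0$ proves the second.

For the quadratic decoder, the coordinates of $\Delta$ belonging to $B$ are $e_B$ and $a_Bb_B^\top+b_Ba_B^\top+O(|e_B|)$, uniformly on the unit cube. Both inequalities follow. ∎

### A.2 Two lemmas on groups of slots

**Notation.** Write $Y=Z_B$, which has density at most $p_{\max}$, and $Q=\bigotimes_jQ_j$. An *$s$-cube* is a half-open cell of the grid $s\mathbb Z^m$, and $[Y]_s$ is the one containing $Y$. In each proof, $\varepsilon$ is a small constant determined by $\eta$ and $k$, and other constants may depend on it. The constant $c$ in (4.1) is always chosen last.

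A *split* is a pair $(U,V)=(\hat Z_J,\hat Z_{J^c})$ with $J\subseteq[k]$. The reconstruction then has the form $a(U)+b(V)$. Set
$$\nu_u(y,r)=\mathbb P(|Y-y|\le r\mid U=u),$$
and define $\nu_v$ likewise.

Let $f\le K$ be the density of $\hat Z$ with respect to $Q$, with marginal densities $f_U,f_V$. Then $h=f/(f_Uf_V)$ is the density of $\mathbb P_{UV}$ with respect to $\mathbb P_U\otimes\mathbb P_V$. Since $\mathbb P(f_U<\varepsilon)\le\varepsilon$, and likewise for $V$,
$$\mathbb P(h>H)\le2\varepsilon,\qquad H:=K/\varepsilon^2.\tag{A.1}$$

We regard events as sets of triples $(z,u,v)$ with $z\in\mathcal Z$ and reconstruction error at most $\delta$. Suppose that $z,z'$ have codes $(u,v),(u',v)$ and that $\tilde z,\tilde z'$ have codes $(u,\tilde v),(u',\tilde v)$. The reconstructions cancel in the alternating sum, so Assumption 3.2 gives
$$|z_B'-z_B|\,|\tilde z_B-z_B|\le4\delta/\kappa.\tag{A.2}$$

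**Lemma A.1 (Intersecting lists).** *Let $\hat Z_J$ and $\hat Z_{J'}$ determine lists of at most $\lambda$ and $\lambda'$ $s$-cubes. Then $\hat Z_{J\cap J'}$ determines a list of at most $K\lambda\lambda'/\varepsilon$ cubes that contains their intersection with probability at least $1-\varepsilon$. If $J\cap J'=\emptyset$, then*
$$\mathbb P([Y]_s\text{ is in both lists})\le\varepsilon+p_{\max}s^mK\lambda\lambda'/\varepsilon.$$

*Proof.* Under $Q$, the two lists are independent given $\hat Z_{J\cap J'}$. Let $\alpha(I)$ and $\alpha'(I)$ be their conditional probabilities of containing a cube $I$, so that $\sum_I\alpha(I)\le\lambda$ and $\sum_I\alpha'(I)\le\lambda'$.

List the cubes with $\alpha(I)\ge\varepsilon/(K\lambda')$. There are at most $K\lambda\lambda'/\varepsilon$ of them. The $Q$-probability that an unlisted cube lies in both original lists is at most $\frac{\varepsilon}{K\lambda'}\sum_I\alpha'(I)\le\varepsilon/K$. Its $\mathbb P$-probability is therefore at most $\varepsilon$.

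If $J\cap J'=\emptyset$, the new list is deterministic, and each of its cubes contains $Y$ with probability at most $p_{\max}s^m$. ∎

Given $\Lambda$, say that $U$ **knows** $Y$ on a sample if the cube $[Y]_\delta$ has conditional probability greater than $1/\Lambda$ given $U$. For each value of $U$, at most $\Lambda$ cubes qualify.

**Lemma A.2 (Two groups).** *For every $\eta$ there is $C$ such that, with $\Lambda=CK\log(2K)$, every split satisfies*
$$\mathbb P(\text{neither }U\text{ nor }V\text{ knows }Y)\le\eta.$$

*Proof.* Let $\varepsilon=\eta/10$. Define
$$r_U=\min\{r\ge\delta:\nu_U(Y,r)\ge\varepsilon\}\in[\delta,1],$$
and define $r_V$ likewise.

**Step 1: the radii are rarely both small.** If $r_U\le\sigma$, the threefold dilate of $[Y]_\sigma$ has conditional probability at least $\varepsilon$ given $U$. At most $3^m/\varepsilon$ cubes have this property. The same holds for $V$. By Lemma A.1, for $\sigma=(c_0/K)^{1/m}$ with $c_0$ small enough,
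$$\mathbb P(\max(r_U,r_V)\le\sigma)\le2\varepsilon.$$
In view of (A.1) and the symmetry between $U$ and $V$, it suffices to prove $p:=\mathbb P(E)\le3\varepsilon$, where
$$E=\{h\le H,\ \ r_V\ge\max(r_U,\sigma),\ \ U\text{ does not know }Y\}.$$

**Step 2: resampling.** Let $(Z',U')$ be a conditionally independent copy of $(Z,U)$ given $V$, and put $t=\max(\delta,|Y-Y'|)$. Let $F$ be the event that both triples lie in $E$ and that $t$ is at least both of their radii $r_V$.

Both triples lie in $E$ with probability at least $p^2$, by Cauchy–Schwarz. Given either triple, $t$ is smaller than its radius $r_V$ with probability at most $\varepsilon$, by the definition of that radius. Hence
$$\mathbb P(F)\ge p^2-2\varepsilon p.$$
Partition $F$ into the events $F_s=F\cap\{s/2<t\le s\}$ for $s=1,\frac12,\frac14,\dots$. Since $t\ge\sigma$ on $F$, at most $C\log(2K)$ of them are nonempty.

**Step 3: one scale.** Let $D(u,u')$ be the set of $(z,v)$ for which $F_s$ has positive conditional probability given $(Z,U,V,U')=(z,u,v,u')$. The law of $U'$ given $V=v$ is $h(u',v)\mathbb P_U(du')$, so
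$$\mathbb P(F_s)\le H\iint\mathbb P\big((Z,V)\in D(u,u')\mid U=u\big)\,\mathbb P_U(du)\,\mathbb P_U(du').\tag{A.3}$$

We first bound the integrand. Any two elements $(z,v),(\tilde z,\tilde v)$ of $D(u,u')$ satisfy $|z_B-\tilde z_B|\le8\delta/(\kappa s)$. If $s<2\delta$, this bound exceeds $1$ and is trivial. Otherwise $z$ has a partner $z'$ with $|z_B-z_B'|>s/2$, and (A.2) applies. Thus the values $z_B$ meet at most $Cs^{-m}$ $\delta$-cubes. Each has conditional probability at most $1/\Lambda$ given $u$, so the integrand is at most $C/(\Lambda s^m)$.

Next we bound the set of pairs that contribute. If $D(u,u')\ne\emptyset$, there are $y,y'$ with $|y-y'|\le s$, $\nu_u(y,s)\ge\varepsilon$ and $\nu_{u'}(y',s)\ge\varepsilon$. This is because $r_U\le r_V\le s$ for both triples. So independent draws of $Y$ given $u$ and given $u'$ lie within $3s$ of each other with probability at least $\varepsilon^2$. Averaged over independent $u,u'$, these draws are two independent copies of $Y$. Therefore
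$$(\mathbb P_U\otimes\mathbb P_U)(D\ne\emptyset)\le p_{\max}(6s)^m/\varepsilon^2.$$

The powers of $s$ cancel in (A.3), giving $\mathbb P(F_s)\le C'K/\Lambda$. Summing over $s$ and taking the constant in $\Lambda$ large gives $p^2-2\varepsilon p\le3\varepsilon^2$. Hence $p\le3\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

**Part 1.** It suffices to show that some single slot knows $Y$ with probability at least $1-\eta$, since each slot can list the centers of its qualifying cubes. For $k=2$, this is Lemma A.2.

For general $k$, take $\varepsilon=\eta/(5k)$ and choose $\Lambda$ from Lemma A.2 with failure $\varepsilon$. By (4.1), $p_{\max}\delta^m\le1/\Lambda$, so the empty group never knows $Y$. Outside an event of probability $5k\varepsilon$, the following hold for every $j\in[k]$.

1. Either $\hat Z_{\le j}$ or $\hat Z_{>j}$ knows $Y$ (Lemma A.2).
2. Either $\hat Z_j$ or the group $\hat Z_{-j}$ of all other slots knows $Y$ (Lemma A.2).
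3. If $\hat Z_{\le j}$ and $\hat Z_{\ge j}$ both know $Y$, then $[Y]_\delta$ lies in a list $\mathcal L_j(\hat Z_j)$ of size at most $K\Lambda^2/\varepsilon$ (Lemma A.1).
4. If $[Y]_\delta\in\mathcal L_j(\hat Z_j)$, then $\hat Z_{-j}$ does not know $Y$.

For item 4, Lemma A.1 bounds the exceptional probability by $\varepsilon+p_{\max}\delta^mK^2\Lambda^3/\varepsilon^2$, which is at most $2\varepsilon$ by (4.1).

By item 1 with $j=k$, the full group knows $Y$. Let $j$ be the least index for which $\hat Z_{\le j}$ knows $Y$. Then $\hat Z_{\ge j}$ knows $Y$ as well: it is the full group if $j=1$, and otherwise item 1 applies to $j-1$. Items 3, 4 and 2, in this order, show that $\hat Z_j$ knows $Y$.

**Part 2.** We now resample the other side of a split.

**Lemma A.3.** *Let $E$ be an event on which $h\le H$ and $\nu_U(Y,s)\ge\theta$. Let $(Z',V')$ be a conditionally independent copy of $(Z,V)$ given $U$. For every $\rho>0$,*
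$$\mathbb P(\text{both triples lie in }E,\ |Y-Y'|>\rho)\le CH^2\big((\delta/\rho)^m+s^m\big)/\theta.$$

*Proof.* Let $D(v,v')$ be the set of $u$ for which this event has positive conditional probability given $(u,v,v')$. The law of $(U,V,V')$ has density $h(u,v)h(u,v')$ with respect to the product of its marginals. So the probability is at most $H^2\sup_{v,v'}\mathbb P_U(D(v,v'))$.

For each $u\in D(v,v')$, choose a pair $(z,z')$ realizing the event. By (A.2), the points $z_B$ obtained for different $u$ lie within $4\delta/(\kappa\rho)$ of one another. Hence one fixed ball of radius $s+4\delta/(\kappa\rho)$ has conditional probability at least $\theta$ given each $u\in D(v,v')$. Averaging over $u$ gives
$$\theta\,\mathbb P_U(D(v,v'))\le p_{\max}\big(2s+8\delta/(\kappa\rho)\big)^m.\qquad∎$$

Apply part 1 with failure $\eta/2$, and now set $\varepsilon=\eta/(14k)$. Fix $j$, and let $U=\hat Z_j$, $V=\hat Z_{-j}$ and $E_0=\{h\le H,\ U\text{ knows }Y\}$.

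*First pass.* Apply Lemma A.3 to $E_0$ with $s=\delta$, $\theta=1/\Lambda$ and $\rho_1=C_1\delta(H^2\Lambda)^{1/m}$. The bound is $C(C_1^{-m}+H^2\Lambda\delta^m)$. This is at most $\varepsilon^2$ for large $C_1$, by (4.1).

Let $E_1=E_0\cap\{\nu_U(Y,\rho_1)\ge\varepsilon\}$. Consider a sample in $E_0\setminus E_1$ with $\mathbb P(E_0\mid U)\ge2\varepsilon$. Its copy lies in $E_0$, at distance greater than $\rho_1$, with probability at least $\varepsilon$. Hence
$$\mathbb P(E_0\setminus E_1)\le2\varepsilon+\varepsilon^2/\varepsilon=3\varepsilon.$$

*Second pass.* Apply Lemma A.3 to $E_1$ with $s=\rho_1$, $\theta=\varepsilon$ and $\rho=C_2\delta H^{2/m}$. The bound is $C(C_2^{-m}+C_1^mH^4\Lambda\delta^m)/\varepsilon$. This is again at most $\varepsilon^2$ for large $C_2$, by (4.1).

When $\mathbb P(E_1\mid U=u)\ge\varepsilon$, draw a guess $\varphi_j(u)$ from the law of $Y$ given $U=u$ and $E_1$. Otherwise, guess a fixed point in the support of $Y$. Then
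$$\mathbb P(E_1,\ |Y-\varphi_j(U)|>\rho)\le\varepsilon+\varepsilon^2/\varepsilon=2\varepsilon.$$
Realize the draw as a measurable function of $u$ and an independent uniform seed, and fix a seed for which this bound holds.

Including (A.1), the probability that slot $j$ knows $Y$ but its guess misses by more than $\rho$ is at most $7\varepsilon$. A union bound over $j$ finishes the proof. ∎

### A.4 Proof of Corollary 4.2

By Assumption 3.2, each value of $\hat Z$ confines $Z$ to a cube of side $2\delta/\kappa$. So each value has probability at most $p_{\max}(2\delta/\kappa)^{km}$. With uniform measures $Q_j$, Definition 3.4 holds with $K=CM^k$.

Apply Theorem 4.1(2) to every block with failure $\eta/(2k)$. This gives guesses of radius $\rho=C\delta M^{2k/m}$. The probability that a given slot succeeds on two given distinct blocks is at most
$$M\delta^{-m}\,p_{\max}(2\rho)^{2m}\le CM^{4k+1}\delta^m.$$
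For small $c$, these probabilities sum to at most $\eta/2$. Outside the exceptional events, every block has a successful slot and no slot serves two blocks. ∎

### A.5 Proof of Theorem 4.4

We use the crossing inequality [Ajtai et al., 1982; Leighton, 1983], with its standard constant. Draw a simple graph with $n$ vertices and $e\ge4n$ edges by straight segments, with no three vertices collinear. Then at least $e^3/(64n^2)$ pairs of edges cross. Consequently, for every $e$, at least $e^3/(64n^2)-n$ pairs cross.

Let $\varepsilon=\eta/(8k)$. If $\lambda<8/\varepsilon$, Theorem 4.1(2) suffices, so assume $\lambda\ge8/\varepsilon$. For a large constant $C_*$, put
$$q=\frac{\lambda^2}{C_*K^2},\qquad\rho=\frac{\delta\log(2K)}q .$$

**Step 1: reduction to points and lines.** Theorem 4.1(2), with failure $\eta/2$, gives guesses $\varphi_j$ in the support of $Y$, of radius $r=C\delta K^2$. By (4.1), $r^2\le\delta$. Fix $j$, and set $U=\hat Z_j$, $V=\hat Z_{-j}$, $\varphi=\varphi_j$ and
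$$G=\{h\le H,\ |Y-\varphi(U)|\le r\}.$$
Define $(T,S)=\Pi b(V)$ and $o(u)=\gamma(\varphi(u))-\Pi a(u)$. On $G$, Taylor's formula gives
$$(T,S)=o(U)+\gamma'(\varphi(U))\,(Y-\varphi(U))+O(\delta).\tag{A.4}$$
So $(T,S)$ lies in a strip $\Sigma_U$ of vertical half-width $C_0\delta$ and slope $\zeta(U)=(\gamma_2'/\gamma_1')(\varphi(U))$. Given $U$, the first coordinate of (A.4) converts a guess for $T$ with error $\rho$ into a guess for $Y$ with error $C\rho$.

Call $u$ *typical* if $\mathbb P(G\mid U=u)\ge\varepsilon$. The map $\gamma_2'/\gamma_1'$ is bi-Lipschitz and $Y$ has bounded density. Hence, for all $x$ and $\theta\geq0$,
$$\mathbb P(U\text{ typical},\ |\zeta(U)-x|\le\theta)\le C(\theta+r).\tag{A.5}$$

Given $u$, list the grid intervals $I$ of length $\rho$ with $\mathbb P(T\in I\mid U=u)>1/\lambda$. For typical $u$ and unlisted $I$, let $p_I(u)=\mathbb P(G,T\in I\mid U=u)\le1/\lambda$. Set $p_I(u)=0$ otherwise. It suffices to show that
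$$\mathbb E\sum_Ip_I(U)\le\varepsilon,$$
since each slot then adds at most $4\varepsilon$ to the failure probability. Suppose that this inequality fails.

**Step 2: a weighted graph.** Since $h\le H$ on $G$, an independent copy of $(T,S)$ lies in $\Sigma_u\cap(I\times\mathbb R)$ with probability at least $p_I(u)/H$. Draw $n=\lceil H\lambda\rceil$ independent copies. At least one lies in this set with probability at least
$$1-e^{-\lambda p_I(u)}\ge\lambda p_I(u)/2.$$
For typical $u$, let $N(u)$ count the intervals over which $\Sigma_u$ contains a drawn point, and let $N(u)=0$ otherwise. We can fix the $n$ points so that $\mathbb EN(U)\ge\varepsilon\lambda/2$.

For each $u$, choose one point of $\Sigma_u$ over each counted interval, keep every second one, and join them from left to right. This path has at least $N(u)/2-1$ edges, each of horizontal length greater than $\rho$. Perturb the points so that no three are collinear, keeping these lengths above $\rho$ and each path inside its doubled strip.

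Let $w_e$ be the probability that the path of $U$ uses the edge $e$. Then
$$\omega:=\sum_ew_e\ge\varepsilon\lambda/4-1\ge\varepsilon\lambda/8.$$

**Step 3: two independent paths.** Take independent $U,U'$. When both are typical, their doubled strips meet only over an interval of length $\ell=8C_0\delta/|\zeta(U)-\zeta(U')|$. Put $\xi=\min(n,\lfloor\ell/\rho\rfloor)$ in this case, and $\xi=0$ otherwise.

The paths share at most $\xi$ edges. Each has at most $\xi+1$ vertices over the interval, so they cross at most $2\xi+3$ times. By (A.5),
$$\mathbb E\xi=\sum_{i=1}^n\mathbb P(\xi\ge i)\le C\frac\delta\rho\log(2n)+Cnr\le C'q.$$
Here we used $n\le CK^2$ and $nr\le q$. The latter follows from (4.1), because $nr/q\le CC_*\delta K^5$. Therefore, for some $C_1$ independent of $C_*$,
$$\sum_ew_e^2\le C_1q,\qquad\sum_{e,e'\text{ crossing}}w_ew_{e'}\le C_1.$$

**Step 4: the contradiction.** Let $\mu=2C_1q/\omega$. Edges with $w_e>\mu$ have total weight at most $\omega/2$. Discard them, and keep every other edge independently with probability $w_e/\mu$.

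The expected number of crossing pairs is at most $C_1/\mu^2$. The expected number of edges is
$$\bar e\ge\frac\omega{2\mu}=\frac{\omega^2}{4C_1q}\ge\frac{\varepsilon^2C_*K^2}{256\,C_1},$$
which is at least $6n$ for large $C_*$. The crossing inequality and Jensen's inequality give
$$\frac{C_1}{\mu^2}\ge\frac{\bar e^3}{64n^2}-n\ge\frac{\bar e^3}{128n^2}\ge\frac{\omega^3}{1024\mu^3n^2}.$$
Thus $\omega^4\le2048\,C_1^2qn^2\le C\lambda^4/C_*$. For large $C_*$, this contradicts $\omega\ge\varepsilon\lambda/8$. ∎

### A.6 Proof of Theorem 5.1

We encode $Y=Z_B$ in two slots that take at most $N_1$ and $N_2$ values. The other objects are appended to slot 2 and decoded exactly. They are independent of $Y$, so the following two facts are unaffected.

- If every joint value of the code has probability at most $p$, then uniform reference measures give dependence at most $pN_1N_2$.
- With $\lambda$ guesses of radius $\rho$, slot $j$ succeeds with probability at most $N_j\lambda(2\rho)^m$.

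Each code has error $O(\delta_0)$. We take $\delta_0=2^{-n}$ to be a sufficiently small constant multiple of $\delta$, up to rounding.

**(a) A bipartite code.** Let $M=2^t$ with $M^3\delta_0\le1$. In each coordinate of $Y$, let $y$ consist of the first $n-t$ binary digits, $\zeta$ of the first $t$ digits, and $e$ of digits $n-t+1,\dots,n$. Then $|e|\,|y-\zeta|\le\delta_0$ and $|e|^2\le\delta_0$, so
$$g^{(B)}(Y)=g^{(B)}(y)+Dg^{(B)}(\zeta)\,e+O(\delta_0).$$

Store $y$ in slot 1 and $(\zeta,e)$ in slot 2. We have $N_1=(M\delta_0)^{-m}$, $N_2=M^{2m}\le N_1$ and $p=\delta_0^m$. The dependence is at most $M^m$, and recovery succeeds with probability at most
$$2\lambda\big(2\rho/(M\delta_0)\big)^m.\tag{A.6}$$
Take the largest $M$ with $M^m\le K$. Condition (4.1) ensures $M^3\delta_0\le1$, and (a) follows.

**(b) A Besicovitch code.** We shrink slot 2 of the previous code without enlarging slot 1. Write $e=M\delta_0x$ with $x\in\{0,\frac1M,\dots,\frac{M-1}M\}$, and $\zeta=\sum_{i=1}^t\beta_i2^{-i}$ with $\beta_i\in\{0,1\}$. Then $\zeta x=o(\zeta)+L_\zeta(x)$, where
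$$o(\zeta)=\sum_i\beta_i2^{-i}\,\frac it,\qquad L_\zeta(x)=\sum_i\beta_i2^{-i}\Big(x-\frac it\Big).$$
Slot 1 stores $y$, which determines $\zeta$, and outputs $(y,\ y^2+2M\delta_0\,o(\zeta))$. Slot 2 stores $x$ and $l=\lfloor ML_\zeta(x)\rfloor$, and outputs $(M\delta_0x,\ 2\delta_0l)$. The error remains $O(\delta_0)$.

Fix $x\in[\frac{j-1}t,\frac jt)$. The terms of $L_\zeta(x)$ with $i<j$ sum to one of at most $2^{j-1}$ values. The remaining terms sum to a number in $[-4\cdot2^{-j}/t,\,0]$. So $l$ takes at most $2M/t+2^j$ values. Each $j$ accounts for at most $2M/t$ values of $x$, whence
$$N_2\le M\cdot\frac{2M}t+\frac{2M}t\sum_{j=1}^t2^j\le\frac{6M^2}t.$$

The dependence is now at most $6M/t$. The bound (A.6) still holds, since the new slots are functions of the old ones. For $K\ge12$, take the largest $t$ with $6\cdot2^t/t\le K$. Then $M$ is of order $K\log K$, and (4.1) ensures $M^3\delta_0\le1$. This proves (b) for $K\ge12$, and (a) covers smaller $K$.

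**(c) An arithmetic code.** Put
$$L=8\lambda,\qquad A=\Big\lfloor\frac{(K/2)^{1/m}}{4L}\Big\rfloor,\qquad\alpha=A^2L\delta_0.$$
For small $c$, the hypotheses give $A\ge4$ and $\alpha\le1$. Let $e_1$ be the first basis vector, and let $\Gamma(v)=e_1v^\top+ve_1^\top$.

*Encoder.* Draw $x$ uniformly from $\{L,\dots,2L-1\}$ and set $s_x=L/(x+1/A)$. Round $Y-\alpha s_xe_1$ down to a point $y\in\delta_0\mathbb Z^m$. Coordinatewise, write
$$\lfloor A^2Ly\rfloor=Ab+a,\qquad a\in\{0,\dots,A-1\}^m,\quad b\in\mathbb Z^m.$$
Slot 1 stores $y$, which determines $a$ and $b$. Slot 2 stores $x$ and $l=b-xa$.

*Decoder.* The vector $\zeta=(Ab+a)/(A^2L)$ satisfies $\alpha|y-\zeta|\le\delta_0$ and the exact identity
$$s_x\zeta=\frac aA+\frac l{Ax+1}.$$
Define
$$\hat g_1(y)=\Big(y,\ yy^\top+\frac\alpha A\Gamma(a)\Big),\qquad\hat g_2(x,l)=\Big(\alpha s_xe_1,\ \frac{\alpha\,\Gamma(l)}{Ax+1}+\alpha^2s_x^2e_1e_1^\top\Big).$$
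By the identity, their sum is $g^{(B)}(y+\alpha s_xe_1)+O(\delta_0)=g^{(B)}(Y)+O(\delta_0)$.

*Dependence.* The first coordinate of $y$ lies in $[-1,1)$ and the others lie in $[0,1)$, so $N_1\le2\delta_0^{-m}$. Each coordinate of $l$ lies in $[-3AL,AL)$, so $N_2\le L(4AL)^m$. Every joint value has probability at most $p=\delta_0^m/L$. The dependence is therefore at most $2(4AL)^m\le K$.

*Failure of recovery.* Let $\rho_0=A^2\delta_0/16$, which is of order $\delta K^{2/m}/\lambda^2$. Consecutive values of $s_x$ differ by at least $1/(4L)$. Given $y$, the $L$ choices of $x$ thus place $Y$ in cubes of side $\delta_0$ separated by gaps of at least
$$(A^2/4-1)\delta_0>2\rho_0.$$
Each guess of radius $\rho_0$ from slot 1 serves at most one $x$. So slot 1 succeeds with probability at most $N_1\lambda p\le1/4$. By (4.1), slot 2 succeeds with probability at most
$$N_2\lambda(2\rho_0)^m\le4K^3\delta^m\le1/4.$$
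Recovery at any radius $\rho\le\rho_0$ therefore fails with probability at least $1/2$. ∎
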